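# Equal Voice Without Learning Anyone's Favourite

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy in a multi-agent multi-armed bandit is procedurally fair if it can be split into equal shares, one per agent, each spent on that agent's favourite arms. The known learning algorithm first identifies those favourites. We ask whether this is necessary, and show that it is not. With $N$ agents, $K$ arms, independent rewards and reward gap $\Delta$, the number of rounds needed to reach a procedural fairness score of $1-\varepsilon$ is
$$\tilde\Theta\left(\frac K\Delta+\frac{K}{\Delta^2\ln N}\right),$$
where only powers of $\ln(K/\varepsilon)$ are hidden. A large population can therefore be represented fairly while each member's favourite is still unknown. Reaching this rate requires exploring the arms unequally. A random harmonic schedule attains it, whereas the best deterministic schedule has complexity
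$$\tilde\Theta\left(\frac K\Delta+\frac K{\Delta^2}\min\left\{1,\frac{\sqrt K}{\ln N}\right\}\right).$$
The faster rate extends to the approximate procedural core at an extra factor of $1/\varepsilon$.

## 1 Introduction

The secret ballot rests on an old observation: a community can give each member an equal say without knowing what any one of them wants. A tally is enough. When preferences must be discovered by trial and error, this suggests a further possibility. The tally might be learnable before the individual votes are.

Caiata, Blair and Larson [1] bring equal voice to multi-agent bandits under the name *procedural fairness*. They regard identifying each agent's favourite arms as a prerequisite for learning it, and their bound on the time this takes grows with the population. Yet their fairness score only asks that a decomposition into equal shares exist. The learner never has to produce one.

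This paper asks how long equal voice takes to learn when nobody's favourite has to be identified, and what kind of exploration achieves that time. Our contributions are:

- The optimal number of rounds, up to logarithms of $K/\varepsilon$, for all $N$, $K$ and $\Delta$ (Theorems 1 and 4).
- The corresponding rate for deterministic schedules such as round robin, which can be larger by a factor of $\sqrt K$ (Theorems 2 and 5).
- An extension to the approximate procedural core (Theorem 3).

**Related Work**

For a single threshold, the benefit of pooling noisy individuals is known. Tian et al. [2] and Vinayak et al. [3] establish it for learning a population of coins in Wasserstein distance. The closest result is by Lin et al. [4], who show that $N$ coins tossed $n$ times each resolve a threshold at scale $(n\min\{n,\ln N\})^{-1/2}$. Setting this scale to $\Delta$ gives $n\asymp1/\Delta+1/(\Delta^2\ln N)$, so that expression is not new. They also treat plurality votes, with equal sample sizes and constants that depend on the number of alternatives. Brennan et al. [5] show that counting effects can be cheaper than identifying them. Lee and Valiant [6] count biased coins when each can be sampled separately.

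Our subject is the maximum of many means, where the allocation of pulls is chosen by the learner and shared by all agents. Population recovery [7, 8] suggests that many coordinates should obstruct pooling: under equal bit-flip noise, it needs a population exponential in $K^{1/3}$. We determine the obstruction for deterministic schedules and show that a random unequal allocation removes it.

Several tools are borrowed. Polynomial estimators and moment matching are standard [3, 4, 9]. Our random product adapts probabilistic polynomials for OR [10], with zeros taken from a product of sinc functions in the manner of Ingham [11]. The $\sqrt K$ lower bound uses the approximate degree of OR [12] and the composition of dual witnesses [13]. The core algorithm is Cover's iteration [14], analysed by an averaging argument like that of Cohen et al. [15]. A randomly ordered harmonic schedule appears, for a different purpose, in [16].

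## 2 Multi-Agent Multi-Armed Bandits

There are $N\ge2$ agents and $K\ge2$ arms. In each round the learner pulls one arm $k$ and sees a reward in $[0,1]$ for every agent $i$, drawn from a fixed distribution with mean $\mu_{i,k}$. Rewards are independent across rounds and across agents. Independence across agents is not assumed in [1], and Section 7 explains why we need it.

Agent $i$'s favourite set is $F_i=\arg\max_k\mu_{i,k}$, with ties allowed. A policy $P=(p_1,\dots,p_K)$ is a distribution over arms. We write $P(U)=\sum_{k\in U}p_k$ and call $\beta_i(P)=P(F_i)$ the decision share of agent $i$.

**Definition 1 (Procedural Fairness Score [1]).** $\mathrm{PF}(P)$ is the maximum of $\sum_{i,k}y_{i,k}$ over $y\ge0$ with $\sum_ky_{i,k}\le1/N$, $\sum_iy_{i,k}\le p_k$, and $y_{i,k}=0$ for $k\notin F_i$.

Fix $0<\Delta\le1/2$ and $0<\varepsilon\le1/3$, both known to the learner. An instance is *$\Delta$-separated* if $\mu_{i,k}\le\max_l\mu_{i,l}-\Delta$ whenever $k\notin F_i$.

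**Definition 2 (Time to Equal Voice).** $T^*$ is the least $T$ for which some learner, possibly adaptive and randomized, uses at most $T$ rounds and returns $\hat P$ with $\mathbb E\,\mathrm{PF}(\hat P)\ge1-\varepsilon$ on every $\Delta$-separated instance. $T^{\rm fix}$ is the same quantity for *fixed schedules*, in which the number of pulls of each arm is deterministic.

Throughout, $L=\ln(K/\varepsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $L$. They hide nothing that depends on $N$ or $\Delta$. We may assume Bernoulli rewards, since the learner can replace a reward $r$ by an independent coin of bias $r$.

## 3 Representation and Identification

For an ordering $\sigma$ of the arms, let $V^\sigma_k$ be the fraction of agents whose first favourite under $\sigma$ is $k$. We call the policy $V^\sigma$ a *tally*. The score is controlled by aggregates of this kind.

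**Proposition 1.** For every policy $P$, ordering $\sigma$ and set of arms $U$,
$$\frac{|\{i:F_i\subseteq U\}|}N-P(U)\ \le\ 1-\mathrm{PF}(P)\ \le\ \|P-V^\sigma\|_1 .$$

*Proof.* Agents with $F_i\subseteq U$ allocate at most $P(U)$ in total, and every other agent allocates at most $1/N$. This gives the first inequality. For the second, divide $\min\{p_k,V^\sigma_k\}$ equally among the agents counted in $V_k^\sigma$. ∎

By contrast, other agents are of no help in identifying an individual's favourite. The argument is the standard one of [17].

**Proposition 2.** Let $\Delta\le1/4$. Give each agent an independent, uniformly random favourite of mean $1/2+\Delta$, with all other means $1/2$. After $T$ rounds, any guess of a given agent's favourite is correct with probability at most $1/K+2\Delta\sqrt{T/K}$.

*Proof.* Compare with the experiment in which all of this agent's means are $1/2$, and let $T_k$ be the expected number of pulls of arm $k$ there. Its Kullback–Leibler divergence to the experiment with favourite $k$ is at most $3\Delta^2T_k$. Apply Pinsker's inequality and average over $k$, using $\sum_kT_k\le T$. ∎

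Estimating agent by agent gives a baseline, which we use for small populations.

**Proposition 3.** Round robin for $O(KL/\Delta^2)$ rounds gives, for each $\sigma$, a policy $\hat V^\sigma$ with $\mathbb E\|\hat V^\sigma-V^\sigma\|_1\le\varepsilon$.

*Proof.* Pull each arm $\lceil8\ln(4K/\varepsilon)/\Delta^2\rceil$ times. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$ all of a given agent's empirical means have error below $\Delta/4$. In that case $F_i$ is exactly the set of arms within $\Delta/2$ of the agent's empirical maximum. Return the tally of these estimated sets. ∎

## 4 Learning Equal Voice

Our learner gives each agent a signed vote whose expectation is nearly correct. A single vote may have size $N^{1/4}$ and be useless on its own, but the average of $N$ votes is accurate. Set
$$a=\frac\Delta{10},\qquad\gamma=\frac{\varepsilon}{60K},\qquad R=\lceil\log_2K\rceil+1,\qquad s=\lceil2\ln(6/\gamma)\rceil,$$
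$$B=144R^2,\qquad A=Bs^2R^2,\qquad\zeta=\frac{\gamma}{2AK^2},\qquad D=\lceil12/a\rceil\lceil\ln(1/\zeta)\rceil .$$
Then $A=O(L^6)$, $\ln(1/\zeta)=O(L)$ and $D=O(L/\Delta)$. For a random variable $X$ we write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 4.1 Polynomial Estimates

We first bound the cost of estimating a polynomial without bias. Bounds of this type appear in [3]. We need one with no prefactor depending on $D$.

**Lemma 1.** Let $p$ be a real polynomial of degree at most $D\le n$ with $|p|\le1$ on $[0,1]$. From $n$ independent Bernoulli($x$) samples one can form $\hat p$ with $\mathbb E\hat p=p(x)$ and $\|\hat p\|_2\le e^{4D^2/n}$.

*Proof.* Let $\hat p(X_1,\dots,X_n)$ be the unique symmetric multilinear polynomial with $\hat p(z,\dots,z)=p(z)$. The claim is immediate for $x\in\{0,1\}$. Otherwise put $v=x(1-x)$ and $c_j=p^{(j)}(x)/j!$. By uniqueness and orthogonality,
$$\hat p=\sum_j\frac{c_j}{\binom nj}\sum_{|U|=j}\prod_{u\in U}(X_u-x),\qquad\mathbb E\hat p=c_0,\qquad\mathbb E\hat p^2=\sum_j\frac{c_j^2v^j}{\binom nj}.$$
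For complex $z$ with $|z-x|=r\sqrt v$,
$$|z|+|1-z|\le\frac{|z|^2+x^2}{2x}+\frac{|1-z|^2+(1-x)^2}{2(1-x)}=1+\frac{r^2}2\le\cosh r .$$
Bernstein's growth inequality states that $|p(z)|\le e^{Dr}$ whenever $|z|+|1-z|\le\cosh r$. Cauchy's estimate with $r=j/D$ therefore gives $c_j^2v^j\le(eD/j)^{2j}$ for $j\ge1$. Since $\binom nj\ge(n/j)^j$, the $j$th term of $\mathbb E\hat p^2$ is at most $(e^2D^2/n)^j/j!$. The sum is at most $e^{8D^2/n}$. ∎

Next, we blur a mean slightly so that its distribution depends on it polynomially.

**Lemma 2.** There are random variables $Y_x$, $x\in[0,1]$, with $\Pr(|Y_x-x|>a)\le\zeta$, such that for every interval $I$ the map $x\mapsto\Pr(Y_x\in I)$ is a polynomial of degree at most $D$.

*Proof.* Let $b=\lceil12/a\rceil$ and $c=\lceil\ln(1/\zeta)\rceil$. Draw $\xi\in[-\pi/2,\pi/2]$ with density proportional to the Jackson kernel $(\sin b\xi/(b\sin\xi))^{2c}$. For $x=\sin^2\vartheta$, put $Y_x=\sin^2(\vartheta+\xi)$. Then $\Pr(Y_x\in I)$ is an even trigonometric polynomial in $2\vartheta$ of degree at most $bc$. It is thus a polynomial of that degree in $\cos2\vartheta=1-2x$.

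We have $|Y_x-x|\le|\xi|$. The kernel is at least $(2/\pi)^{2c}$ for $|\xi|\le\pi/(2b)$, and is always at most $(\pi/(2b|\xi|))^{2c}$. Integrating these bounds gives
$$\Pr(|\xi|>a)\le\frac\pi2\left(\frac{\pi^2}{4ab}\right)^{2c-1}\le e^{-c}\le\zeta.\qquad∎$$

### 4.2 Learning Algorithm

Recognizing a favourite means checking that no other arm lies above it. We do this with a product of random linear factors, each of which looks at a random group of arms. Most groups are small, so we can afford to sample them heavily. The factors follow the zeros of
$$\Psi(z)=\prod_{r=0}^{R-1}\left(\frac{\sin(\pi\sqrt z/2^r)}{\pi\sqrt z/2^r}\right)^{s2^r}=\prod_{j\ge1}\left(1-\frac z{m_j}\right).$$
By Euler's sine product, $1\le m_1\le m_2\le\cdots$ lists the numbers $4^ru^2$ for $0\le r<R$ and integers $u\ge1$, each $s2^r$ times. At most $sR\sqrt m$ of these lie in $[0,m]$, so
$$B/m_j\le A/j^2. \tag{1}$$

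Suppose $\ln N\ge16A\ln(2K)$, and set
$$J=\min\left\{AK,\left\lfloor\frac{\ln N}{16\ln(2K)}\right\rfloor\right\}\ge A,\qquad\nu=\frac{64D^2(1+\ln J)}{\ln N},\qquad\rho_j=\min\left\{1,\frac B{m_j}\right\}.$$
Let $\rho_H=A/J$ if $J<AK$, and $\rho_H=0$ otherwise. The statistics below are computed separately for each agent, whose mean vector we call $x$.

**Algorithm 1 (Harmonic Exploration).**

1. Independently put each arm in $G_j$ with probability $\rho_j$, for $j=1,\dots,J$, and in $H$ with probability $\rho_H$. Redraw all groups until the length of step 2 is at most twice its unconditioned expectation.

2. For each $j$, pull every arm of $G_j$ in a fresh batch of size $n_j=D+\lceil\nu j\rceil$. Pull every arm $l\in H$ in a fresh batch of size $\lceil\ln(1/\zeta)/a^2\rceil$, with empirical mean $\bar x_l$. For $t\in\mathbb R^K$, let $\hat h_{l,j}$ be the Lemma 1 estimate of $h_l=\Pr(Y_{x_l}>t_l)$ from batch $j$. Define
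$$Z(t)=\prod_{j=1}^J\Bigg(1-\frac1{\rho_jm_j}\sum_{l\in G_j}\hat h_{l,j}\Bigg)\prod_{l\in H}\mathbf 1\{\bar x_l\le t_l-2a\}.$$

3. Pull every arm $k$ in two more batches of size $n_0=D+\lceil64D^2/\ln N\rceil$. Let $\Theta_k$ contain the multiples of $a$ within $2a+\sqrt{\ln(1/\zeta)/n_0}$ of the first batch's mean. From the second batch, form the Lemma 1 estimates $\hat\kappa_{k,\theta}$ of $\kappa_{k,\theta}=\Pr(\theta\le Y_{x_k}<\theta+a)$.

4. Given $\sigma$, let $t^{k,\theta}_l=\theta-5a$ if $l$ precedes $k$, and $t_l^{k,\theta}=\theta+5a$ otherwise. The agent's vote for $k$ is
$$f_k=\sum_{\theta\in\Theta_k}\hat\kappa_{k,\theta}\,Z(t^{k,\theta}).$$
Return a policy $\hat V^\sigma$ closest in $\ell_1$ to the average vote.

Up to logarithms, about a $1/j$ fraction of the arms receive $j$ times the base allocation $\nu$. The schedule never depends on the rewards.

### 4.3 Sample Complexity Analysis

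We first isolate what steps 3 and 4 need from $Z$. We then show that steps 1 and 2 supply it.

**Definition 3 (Ceiling Test).** A ceiling test consists of a schedule $\mathcal S$, drawn independently of the rewards, and statistics $Z(t)$ of one agent's rewards under $\mathcal S$. Writing $\bar Z(t)=\mathbb E[Z(t)\mid\mathcal S]$, we require for all $x$ and $t$:

- **(T1)** $\mathbb E|\bar Z(t)|\le6$.
- **(T2)** If $x_l\le t_l-3a$ for all $l$, then $\mathbb E|\bar Z(t)-1|\le\gamma$.
- **(T3)** If $x_l\ge t_l+3a$ for some $l$, then $\mathbb E|\bar Z(t)|\le\gamma$.
- **(T4)** $\mathbb E[Z(t)^2\mid\mathcal S]\le N^{1/4}$.

**Lemma 3.** There is an absolute constant $C_0$ such that, if $\ln N\ge C_0L$, any ceiling test followed by steps 3 and 4 gives $\mathbb E\|\hat V^\sigma-V^\sigma\|_1\le\varepsilon$ for each $\sigma$.

*Proof.* Fix an agent and an arm $k$, and let $\chi$ indicate that $k$ is the agent's first favourite. Call $\theta\in a\mathbb Z$ *good* if $|\theta-x_k|\le2a$. For good $\theta$ and $t=t^{k,\theta}$ there are three cases.

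- If $k$ is the first favourite, earlier arms have $x_l\le x_k-10a$ and all arms have $x_l\le x_k$. So (T2) applies.
- If $k$ is a later favourite, some earlier arm has $x_l=x_k\ge t_l+3a$. So (T3) applies.
- If $k$ is not a favourite, some arm has $x_l\ge x_k+10a\ge t_l+3a$. So (T3) applies.

Hence $\mathbb E|\bar Z(t^{k,\theta})-\chi|\le\gamma$ for good $\theta$. The batches are independent, so
$$\mathbb E[f_k\mid\mathcal S]=\sum_\theta w_\theta\bar Z(t^{k,\theta}),\qquad w_\theta=\Pr(\theta\in\Theta_k)\,\kappa_{k,\theta}.$$
The weights $w_\theta$ are nonnegative, do not depend on $\mathcal S$, and sum to at most $1$. By Hoeffding's inequality and Lemma 2, the good ones sum to at least $1-2\zeta$. Using (T1) for the others,
$$\mathbb E\big|\mathbb E[f_k\mid\mathcal S]-\chi\big|\le\gamma+14\zeta\le\frac{\varepsilon}{4K}.$$

For the fluctuations, note that $|\Theta_k|\le5+2D/\sqrt{n_0}\le5+\sqrt{\ln N}$ and $\|\hat\kappa_{k,\theta}\|_2\le N^{1/16}$. With (T4) and Minkowski's inequality, this gives
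$$\mathbb E[f_k^2\mid\mathcal S]^{1/2}\le(5+\sqrt{\ln N})N^{3/16}=O(N^{1/4}).$$
Given $\mathcal S$, the agents' votes are independent. The expected $\ell_1$ distance of their average from its conditional mean is therefore $O(KN^{-1/4})$, which is at most $\varepsilon/4$ for large $C_0$. The average vote is thus within $\varepsilon/2$ of $V^\sigma$ in expectation. Passing to the closest policy at most doubles this error. ∎

The central step is to control the randomness of the groups. Its effect on the second moment is bounded by rotating the argument of $\Psi$ slightly off the real axis, where $\Psi$ is still small.

**Lemma 4.** Let $h\in[0,1]^K$ and $m=\sum_lh_l$. Draw the groups as in step 1, without redrawing, and put $X_j=1-(\rho_jm_j)^{-1}\sum_{l\in G_j}h_l$. Then
$$\mathbb E\prod_{j\le J}|X_j|\le e^{Am/J}.$$
If $m\ge1/2$, the bound improves to $e^{Am/J-s/2}$.

*Proof.* Let $u_j=m/m_j$. Then $\mathbb EX_j=1-u_j$. The variance of $X_j$ is zero if $\rho_j=1$, and otherwise is at most $m/(\rho_jm_j^2)=u_j/B$. Choose $\alpha\in(0,\pi)$ with $\sin(\alpha/2)=1/(2\sqrt B)$. Then
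$$\mathbb EX_j^2\le\varphi(u_j),\qquad\text{where }\varphi(u)=(1-u)^2+u/B=|1-ue^{\mathrm i\alpha}|^2 .$$

We have $\varphi(u)\ge e^{-2Bu}$ for all $u\ge0$. For $u\le1/2$ this follows from $(1-u)^2\ge e^{-4u}$, and for $u\ge1/2$ from $1/(2B)\ge e^{-B}$. By (1), $\prod_{j>J}\varphi(u_j)\ge e^{-2Am/J}$. Independence of the groups and Cauchy–Schwarz now give
$$\mathbb E\prod_{j\le J}|X_j|\le\prod_{j\le J}\varphi(u_j)^{1/2}\le e^{Am/J}\,|\Psi(me^{\mathrm i\alpha})| .$$

If $m<1/2$, then every $\varphi(u_j)\le1$, so $|\Psi(me^{\mathrm i\alpha})|\le1$. If $1/2\le m\le K$, choose $0\le r<R$ with $4^r/2\le m<2\cdot4^r$. We use
$$\left|\frac{\sin w}w\right|\le e^{|\mathrm{Im}\,w|}\min\left\{1,\frac1{|w|}\right\},\qquad\mathrm{Im}\sqrt{me^{\mathrm i\alpha}}=\frac{\sqrt m}{24R}.$$
Keeping the factor $1/|w|$ only at scale $r$,
$$|\Psi(me^{\mathrm i\alpha})|\le e^{\pi s\sqrt m/24}\left(\frac{2^r}{\pi\sqrt m}\right)^{s2^r}\le\left(\frac{e^{\pi\sqrt2/24}}2\right)^{s2^r}\le e^{-s/2}.\qquad∎$$

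The factor $e^{Am/J}$ is the cost of stopping after $J$ terms. We now show that the well-sampled group $H$ cancels it.

**Lemma 5.** Steps 1 and 2 form a ceiling test of length $O\big(KL^7/\Delta+KL^{10}/(\Delta^2\ln N)\big)$.

*Proof.* Let $h'_l$ be the probability that an $H$-batch of arm $l$ has mean above $t_l-2a$. Independence of the batches gives
$$\bar Z(t)=\prod_{j\le J}X_j\prod_{l\in H}(1-h'_l).$$

*(T1) and (T3).* If $x_l\le t_l-a$, then $h_l\le\zeta$. Otherwise $h'_l\ge1-\zeta$ by Hoeffding's inequality. In both cases $h'_l\ge h_l-\zeta$. Before redrawing, we therefore have
$$\mathbb E\prod_{l\in H}(1-h'_l)=\prod_l(1-\rho_Hh_l')\le e^{-\rho_H(m-K\zeta)}\le e^{1-Am/J}.$$
The last step also holds when $\rho_H=0$, because then $Am/J=m/K\le1$. Lemma 4 gives $\mathbb E|\bar Z(t)|\le e$. Under the hypothesis of (T3) we have $m\ge1-\zeta\ge1/2$, and it gives $\mathbb E|\bar Z(t)|\le e^{1-s/2}$. Redrawing conditions on an event of probability at least $1/2$, so it at most doubles these bounds. Finally, $2e\le6$ and $6e^{-s/2}\le\gamma$.

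*(T2).* Here all $h_l$ and $h'_l$ are at most $\zeta$. Since $\rho_jm_j\ge1$, each $X_j$ lies in $[1-K\zeta,1]$, and so does the product over $H$. Hence $|\bar Z(t)-1|\le(J+1)K\zeta\le\gamma$.

*(T4).* Given the groups, the factors of $Z(t)$ are independent. By Lemma 1, the $j$th has $L^2$ norm at most $2Ke^{4D^2/(\nu j)}$. The product has norm at most $(2K)^Je^{4D^2(1+\ln J)/\nu}\le N^{1/8}$.

*Length.* By (1), the expected length before redrawing is at most
$$KA\big(2(D+1)+\nu(1+\ln J)\big)+K\rho_H\lceil\ln(1/\zeta)/a^2\rceil .$$
Substitute $\ln J\le\ln(AK)=O(L)$ and $\rho_H=O(AL/\ln N)$. ∎

These lemmas combine into the main upper bound.

**Theorem 1.** There is a random schedule, independent of the rewards, of length
$$O\left(\frac{KL^7}{\Delta}+\frac{KL^{10}}{\Delta^2\ln N}\right)$$
that gives, on every $\Delta$-separated instance and for each $\sigma$, a policy with $\mathbb E\|\hat V^\sigma-V^\sigma\|_1\le\varepsilon$. The same expression bounds $T^*$.

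*Proof.* If $\ln N\ge\max\{16A\ln(2K),C_0L\}$, apply Lemmas 3 and 5. The $2Kn_0$ pulls of step 3 fit within the bound. Otherwise $\ln N=O(L^7)$, and Proposition 3 suffices. Proposition 1 converts the $\ell_1$ error into a score. ∎

## 5 Comparison with Fixed Schedules

The natural benchmark pulls every arm equally often. It too benefits from a large population, but with $\ln N/\sqrt K$ in place of $\ln N$.

**Theorem 2.** Round robin achieves
$$T^{\rm fix}=\tilde O\left(\frac K\Delta+\frac K{\Delta^2}\min\left\{1,\frac{\sqrt K}{\ln N}\right\}\right).$$

*Proof.* Let $d=\lceil\sqrt K\ln(4/\gamma)\rceil$. If $\ln N<\max\{16d\ln(3K),C_0L\}$, then $\ln N=O(\sqrt KL^2)$ and Proposition 3 suffices. Otherwise, let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and put
$$q(w)=\mathcal T_d\left(\frac{K+1-2w}{K-1}\right)\Big/\,\mathcal T_d\left(\frac{K+1}{K-1}\right).$$
Then $q(0)=1$, and $|q|\le2e^{-2d/\sqrt K}\le\gamma/2$ on $[1,K]$. Write $q(w)=\sum_{j\le d}c_j\binom wj$. The $c_j$ are forward differences at $0$, so $|c_j|\le2^j$ for $j\le K$.

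Pull each arm $n=D+\lceil64dD^2/\ln N\rceil$ times and estimate $h_l=\Pr(Y_{x_l}>t_l)$ by Lemma 1. Set
$$Z(t)=\sum_{U\subseteq[K],\,|U|\le d}c_{|U|}\prod_{l\in U}\hat h_l .$$
Its mean is $\mathbb E\,q(w)$, where $w$ is a sum of independent Bernoulli($h_l$) variables. This is at most $1$ in absolute value. It is within $2K\zeta$ of $1$ in case (T2), and within $\zeta+\gamma/2$ of $0$ in case (T3). Moreover,
$$\|Z(t)\|_2\le(3K)^de^{4dD^2/n}\le N^{1/8}.$$
So $Z$ is a ceiling test, and Lemma 3 and Proposition 1 complete the proof. ∎

## 6 Theoretical Results

### 6.1 Learning the Procedural Core

When agents have several favourites, a tally may be unstable, because a coalition could do better by coordinating on shared arms. The procedural core of [1] excludes this. We use its multiplicative relaxation.

**Definition 4 (Approximate Procedural Core).** A policy $P$ is in the $\varepsilon$-procedural core if there is no coalition $C$ and policy $Q$ with $\frac{|C|}N\beta_i(Q)\ge(1+\varepsilon)\beta_i(P)$ for all $i\in C$, with at least one inequality strict.

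This condition protects even a single agent. Nevertheless, tallies are enough to satisfy it.

**Theorem 3.** On every $\Delta$-separated instance, a policy in the $\varepsilon$-procedural core can be found with probability at least $1-\varepsilon$ in $\tilde O\big(\varepsilon^{-1}(K/\Delta+K/(\Delta^2\ln N))\big)$ rounds.

*Proof.* For $P$ of full support, put
$$g_k(P)=\frac1N\sum_{i:\,k\in F_i}\frac1{\beta_i(P)}.$$
Draw $\sigma$ by sampling arms without replacement in proportion to $P$. The first member of $F_i$ is then $k\in F_i$ with probability $p_k/\beta_i(P)$. Hence $\mathbb E_\sigma V^\sigma_k=p_kg_k(P)$.

Let $\xi=\varepsilon/4$ and $S=\lceil(\ln K)/\xi\rceil$, and let $P^1$ be uniform. At stage $\tau=1,\dots,S$, run Theorem 1 afresh with accuracy $\xi\varepsilon/(KS)$. Set
$$p^{\tau+1}_k=(1-\xi)\,\mathbb E_\sigma\hat V^\sigma_k+\xi/K,$$
where $\sigma$ is drawn according to $P^\tau$.

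By convexity, Markov's inequality and a union bound, with probability at least $1-\varepsilon$ every stage has $\|\mathbb E_\sigma(\hat V^\sigma-V^\sigma)\|_1\le\xi/K$. On this event $p_k^{\tau+1}\ge(1-\xi)p_k^\tau g_k(P^\tau)$, and telescoping gives $\prod_{\tau\le S}g_k(P^\tau)\le K(1-\xi)^{-S}$.

Return $\bar P=S^{-1}\sum_{\tau\le S}P^\tau$. The AM–GM inequality and then Hölder's inequality give
$$g_k(\bar P)\le\frac1N\sum_{i:\,k\in F_i}\prod_\tau\beta_i(P^\tau)^{-1/S}\le\prod_\tau g_k(P^\tau)^{1/S}\le\frac{K^{1/S}}{1-\xi}\le1+\varepsilon .$$
For every policy $Q$ we thus have $\frac1N\sum_i\beta_i(Q)/\beta_i(\bar P)=\sum_kq_kg_k(\bar P)\le1+\varepsilon$. The members of a blocking coalition would alone contribute more than $1+\varepsilon$ to the left side. ∎

### 6.2 Impossibility Results

We now show that Theorems 1 and 2 are tight up to powers of $L$. Put $\eta=1/100$. In all our hard instances, arm $1$ has mean $1/2$ for every agent.

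Call two priors on $\Delta$-separated instances *opposed* if each agent has $F_i=\{1\}$ with probability at least $1-4\eta$ under the first, and has $1\notin F_i$ with probability at least $1-4\eta$ under the second. Apply Proposition 1 with $U=\{1\}$ and with its complement. A successful learner must have $\mathbb E\hat p_1\ge2/3-4\eta$ under the first prior and $\mathbb E\hat p_1\le1/3+4\eta$ under the second. Its two output laws therefore satisfy
$$\mathrm{TV}>1/4. \tag{2}$$

We also use a discrete form of Markov's polynomial inequality, as in [12]. If $p$ has degree at most $d$, $|p|\le1$ on $\{0,\dots,W\}$ and $W\ge2d^2$, then
$$\max_{[0,W]}|p'|\le4d^2/W. \tag{3}$$
Indeed, if this maximum is $c$, then $|p|\le1+c/2$ on $[0,W]$, and Markov's inequality gives $c\le(2d^2/W)(1+c/2)$.

Duality turns such inequalities into pairs of distributions.

**Lemma 6.** Let $X\supseteq\{0,1\}$ be a finite set of integers with weights $0<\omega_z\le1$. Suppose that $|p(1)-p(0)|\le\eta\max_{z\in X}\omega_z|p(z)|$ for all real polynomials of degree at most $M$. Then there are distributions $\pi_0,\pi_1$ on $X$ with the same first $M$ moments such that
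$$\pi_0(0)\ge1-2\eta,\qquad\pi_1(1)\ge1-2\eta,\qquad\pi_0(1)=0,\qquad\sum_{z\ne0}\pi_0(z)/\omega_z\le2\eta.$$

*Proof.* By the Hahn–Banach theorem, there are $e_z$ with $\sum_z|e_z|/\omega_z\le\eta$ and $p(1)-p(0)=\sum_ze_zp(z)$ for all these polynomials. The signed measure $\psi=\delta_1-\delta_0-e$ annihilates them. Its positive and negative parts have equal mass, which is at least $1-\eta$. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively. ∎

We next construct two populations that disagree about one arm but produce nearly the same rewards from it.

**Lemma 7.** There is an integer $\Gamma=O(\ln^2K)$ with the following property. Let $n\ge0$ and $M\ge1$ be integers with
$$n\min\{n,M\}\le(20\Gamma\Delta)^{-2}. \tag{4}$$
Then there are distributions $\pi_0,\pi_1$ on means $x\in[0,1]$ of the form $\frac12+(2z-1)\Delta$, $z\in\mathbb Z$, such that
$$\pi_0(x>\tfrac12)\le\eta/K,\qquad\pi_1(x>\tfrac12)\ge1-2\eta,\qquad\|\Lambda_1-\Lambda_0\|_1\le2^{1-M}.$$
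Here $\Lambda_b$ is the law of $n$ tosses of a coin whose bias is drawn once from $\pi_b$.

*Proof.* For $n=0$, use point masses at $\frac12\mp\Delta$. Otherwise we will match $M$ moments. Matching $n$ moments already gives $\Lambda_0=\Lambda_1$, so we may assume $M\le n$.

Let $\delta=\eta/K$ and $\Gamma=8g$, with the integer $g$ chosen below. Take $X=\mathbb Z\cap[-M\Gamma,M\Gamma]$, with $\omega_z=1$ for $z\le1$ and $\omega_z=\delta$ for $z\ge2$. To check the hypothesis of Lemma 6, let $p$ have degree at most $M$ and satisfy $\max_X\omega_z|p(z)|\le1$.

We first bound $p$ on a complex disc. The polynomial
$$q(u)=\frac{p(\Gamma u)-p(\Gamma/2)}{u-1/2}$$
satisfies $|q(j)|\le2/(\delta|j-1/2|)$ at the integers $|j|\le M$. On $|u|=1/4$, the Lagrange basis polynomial for node $j$ among these integers has modulus
$$\frac{|u|\prod_{v=1}^M|u^2-v^2|}{|u-j|\,(M+j)!\,(M-j)!}\le\frac{\sinh(\pi/4)}{\pi|u-j|}.$$
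The terms of the interpolation formula for $q(u)$ are therefore $O(1/(\delta(1+j^2)))$. Summing them and using the maximum principle, we get $|p(z)|\le C/\delta$ for $|z|\le2g$, where $C\ge1$ is an absolute constant.

Set $d=\lceil\log_2(4C/(\delta\eta))\rceil$ and $g=16d^2/\eta$. By Cauchy's estimate, the degree-$d$ Taylor polynomial $\tilde p$ of $p$ at $0$ is within $\eta/4$ of $p$ on $|z|\le g$. In particular, $|\tilde p|\le2$ on the integers of $[1-g,1]$. By (3),
$$|\tilde p(1)-\tilde p(0)|\le8d^2/g=\eta/2,$$
so $|p(1)-p(0)|\le\eta$. Lemma 6 and the map $z\mapsto\frac12+(2z-1)\Delta$ now give distributions with $M$ equal moments and the first two required properties.

Put $y=2x-1$. On the supports, $|y|\le6M\Gamma\Delta\le3/10$ by (4), so the means are valid. Code the tosses as $\pm1$. The density of $\Lambda_b$ relative to the uniform law has Fourier coefficient $\mathbb E_{\pi_b}y^{|U|}$ at $U\subseteq[n]$. Cauchy–Schwarz, Parseval's identity and (4) give
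$$\|\Lambda_1-\Lambda_0\|_1^2\le4\sum_{j>M}\binom nj(6M\Gamma\Delta)^{2j}\le4\sum_{j>M}(36e\,nM\Gamma^2\Delta^2)^j\le4\sum_{j>M}4^{-j}\le4^{1-M}.\qquad∎$$

Hiding this disagreement in one arm gives a bound for every learner.

**Theorem 4.** $T^*=\tilde\Omega\big(K/\Delta+K/(\Delta^2\ln N)\big)$.

*Proof.* Consider a successful learner with budget $T$. Put $n=\lfloor T/(\eta(K-1))\rfloor$ and $M=\lceil\log_2(N/\eta)\rceil$, and suppose that (4) holds.

Under the first prior, draw every $\mu_{i,l}$ with $l\ne1$ independently from $\pi_0$. Some arm $k\ne1$ receives at most $T/(K-1)$ pulls in expectation. It receives more than $n$ pulls with probability at most $\eta$. Under the second prior, draw the means of arm $k$ from $\pi_1$ instead. All resulting instances are $\Delta$-separated, and the two priors are opposed.

Couple the two runs so that they share the learner's randomness and all rewards from the other arms. The first $n$ reward vectors of arm $k$ can be made equal except with probability $N2^{-M}\le\eta$. The outputs then agree with probability at least $1-2\eta$, contradicting (2).

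So (4) fails, which means that
$$n>\frac1{20\Gamma\Delta}\qquad\text{and}\qquad n>\frac1{400\Gamma^2\Delta^2M}. \tag{5}$$
The result follows from $n\le200T/K$ and $M=O(\ln N)$. ∎

Against a fixed schedule, we know in advance which arms are sampled least. We can then hide the disagreement in correlations of order $\sqrt K$ among those arms.

**Theorem 5.** 
$$T^{\rm fix}=\tilde\Omega\left(\frac K\Delta+\frac K{\Delta^2}\min\left\{1,\frac{\sqrt K}{\ln N}\right\}\right).$$

*Proof.* Consider a successful fixed schedule of length $T$. Let $W=\lfloor K/2\rfloor$, and let $\mathcal W$ contain the $W$ least-pulled arms other than arm $1$. Each has at most $n=\lfloor2T/K\rfloor$ pulls, and we may grant the learner exactly $n$. Give all arms outside $\mathcal W\cup\{1\}$ mean $0$. Put
$$d=\lfloor\sqrt W/20\rfloor,\qquad M=\left\lceil\log_2(4K)+\frac{\log_2(N/\eta)}{d+1}\right\rceil,$$
and suppose that (4) holds.

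By (3) and Lemma 6 with unit weights, there are distributions $\alpha_0,\alpha_1$ on $\{0,\dots,W\}$ with the same first $d$ moments and with $\alpha_b(b)\ge1-2\eta$. Under prior $b$, each agent independently draws $w\sim\alpha_b$ and a uniformly random set $I\subseteq\mathcal W$ of size $w$. The agent's means are then drawn independently, from $\pi_1$ on $I$ and from $\pi_0$ on $\mathcal W\setminus I$, where $\pi_0,\pi_1$ come from Lemma 7.

These instances are $\Delta$-separated. Under prior $0$, we have $F_i=\{1\}$ with probability at least $1-3\eta$. Under prior $1$, we have $1\notin F_i$ with probability at least $1-4\eta$. So the priors are opposed.

Under prior $b$, one agent's rewards on $\mathcal W$ have law
$$\sum_{U\subseteq\mathcal W}\Pr\nolimits_b(U\subseteq I)\ (\Lambda_1-\Lambda_0)^{\otimes U}\otimes\Lambda_0^{\otimes(\mathcal W\setminus U)} .$$
The coefficient equals $\mathbb E_{\alpha_b}\binom w{|U|}\big/\binom W{|U|}$, which does not depend on $b$ when $|U|\le d$. Our choice of $M$ ensures $W2^{1-M}\le\frac12(\eta/N)^{1/(d+1)}$. The two laws therefore differ in $\ell_1$ by at most
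$$\sum_{j>d}\big(W2^{1-M}\big)^j\le\eta/N .$$
Summing over the $N$ independent agents contradicts (2).

Hence (5) holds. Since $d+1=\Omega(\sqrt K)$, we have $M=O(\ln K+\ln N/\sqrt K)$, and the result follows from $T\ge Kn/2$. ∎

Theorems 1, 2, 4 and 5 establish both rates in the abstract. They also give the following separation.

**Corollary 1.** If $N=\lceil e^{\sqrt K}\rceil$ and $\Delta\le1/\sqrt K$, then $T^*=\tilde\Theta(\sqrt K/\Delta^2)$, whereas $T^{\rm fix}=\tilde\Theta(K/\Delta^2)$.

## 7 Discussion & Conclusions

### 7.1 Representation Before Identification

Fix $K$ and $\varepsilon$, and let $N\to\infty$ and $\Delta\to0$. Theorems 1 and 3 then use $o(K/\Delta^2)$ rounds. On the instances of Proposition 2, a guess of any given agent's favourite at that time is correct with probability only $1/K+o(1)$. The learner can therefore deliver nearly equal voice, and approximate stability against every coalition, while doing barely better than chance on each individual.

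### 7.2 Equal Voice Through Unequal Exploration

Any learner that never pulls an arm more than $n$ times can be simulated from $Kn$ rounds of round robin. Theorem 5 therefore also constrains adaptive learners. In the regime of Corollary 1, a learner with near-optimal budget must sometimes pull one arm $\tilde\Omega(\sqrt K)$ times more often than its budget per arm. Although the problem is symmetric in the arms, sampling them evenly is polynomially suboptimal. Choosing the heavily sampled arms by lottery is enough to remove this loss.

### 7.3 Scope of the Results

Some assumption on dependence across agents is necessary. If all agents receive identical rewards, the problem has effectively one agent, and the argument of Proposition 2 forces $\Omega(K/\Delta^2)$ rounds for every $N$ when $\Delta\le1/4$. Our algorithms also need a known lower bound on the gap.

The results concern the number of rounds, and we have not optimized computation. The logarithmic factors are large, so the proved gains begin only at very large populations. For fixed $K$ and $\varepsilon$, the bounds on $T^*$ and $T^{\rm fix}$ are tight up to constants. The exact powers of $\ln(K/\varepsilon)$ remain open, as does the need for the factor $1/\varepsilon$ in Theorem 3.
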